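# Minimax Localization of a Bicluster of Unknown Size at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider exact recovery of a submatrix with elevated mean, or bicluster, from a large matrix observed in Gaussian noise. Kolar, Balakrishnan, Rinaldo and Singh found the signal strength needed, up to a constant factor, when the size of the bicluster is known, and left unknown size as an open problem. Later work found the sharp asymptotic constant for known size, and adapted to unknown size with a worse constant. We determine the minimax *probability of error* itself. We make the following contributions.

1. For sparse biclusters of unknown size whose sides exceed a universal constant, we find the minimax probability of error up to a universal factor. The result is non-asymptotic and holds for every signal strength and aspect ratio.
2. We attain this limit with a combinatorial procedure that is given only the noise level and the desired confidence. It also attains the sharp known-size threshold.
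3. We find the probability of error for known size to the same accuracy, which reveals a strict cost of adaptation at high confidence. We also show that the multiscale scan, conjectured to reach the sharp threshold, does not.

## 1 Introduction

Biclustering looks for a few objects that behave alike on a few features, such as genes that are co-expressed under certain conditions. An analyst rarely knows how many objects or features are involved, and usually wants an answer with a prescribed reliability. We study how much signal this takes.

We observe
$$\mathbf A=\boldsymbol\mu+\boldsymbol\Delta\in\mathbb R^{n_1\times n_2},\tag{1}$$
where $\boldsymbol\Delta$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries with $\sigma$ known. We rescale so that $\sigma=1$. A *size* is a pair $k=(k_1,k_2)$ with $1\le k_l\le n_l/2$. The class $\Theta(\beta,k)$ consists of the matrices that vanish outside a rectangle $K=K_1\times K_2$ with $|K_l|=k_l$, and whose entries on $K$ are at least $a=\beta/\sqrt{k_1k_2}$. Our lower bounds use only signals that are constant on $K$, so all results also hold in the rank-one model of [11].

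An estimator errs if it does not return the support of $\boldsymbol\mu$. Let $R(\beta,k)$ be the minimax probability of error over $\Theta(\beta,k)$. To model unknown size, let $\mathcal K$ be a *box* of sizes, meaning a product of two integer intervals with at least two points each. Let $R^{\rm ad}(a,\mathcal K)$ be the minimax probability of error over
$$\{\mathbf 0\}\cup\bigcup_{k\in\mathcal K}\Theta(a\sqrt{k_1k_2},k).$$

Write $\bar\Phi$ for the standard normal survival function and $z(\cdot)$ for its inverse. Put $H_l=\log\binom{n_l}{k_l}$ for $l=1,2$, together with $H_0=H_1+H_2$ and $k_0=1$. Define
$$\rho_l=k_l\,\bar\Phi\Big(\frac{\beta^2-2H_l}{2\beta\sqrt{k_l}}\Big),\qquad \rho(\beta,k)=\rho_0+\rho_1+\rho_2.\tag{2}$$
With independent standard normal $\xi_i,\xi_i'$, define $\pi(\beta,k)=\pi_0+\pi_1+\pi_2$ by
$$\pi_0=\bar\Phi\big(\beta-z(e^{-H_0})\big),\qquad \pi_l=\mathbb P\Big[\max_{i\le k_l}\xi_i+\max_{i\le n_l-k_l}\xi'_i>\frac\beta{\sqrt{k_l}}\Big]\quad(l=1,2).\tag{3}$$

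Throughout, $c$ and $C$ are universal positive constants that may change between occurrences. A size is *regular* if $C_0\le k_l\le n_l/C_0$ for $l=1,2$, where $C_0$ is one sufficiently large universal constant. Our main result is that, for regular sizes and boxes of them,
$$R^{\rm ad}(a,\mathcal K)\asymp\min\Big\{1,\ \max_{k\in\mathcal K}\rho(a\sqrt{k_1k_2},k)\Big\},\qquad R(\beta,k)\asymp\pi(\beta,k),\tag{4}$$
with universal implied constants. No relation between the row and column dimensions is assumed.

Table 1 illustrates the results for $n_1=n_2=n$ and $k_1=k_2=\lfloor n^\alpha\rfloor$, with $\kappa_0=\max\{4(1-\alpha),\,2(1+\sqrt\alpha)^2\}$.

| Target error | Size known | Size unknown |
|---|---|---|
| $o(1)$ | $\kappa_0$ (from [5]) | $\kappa_0$ (Theorem 2) |
| $n^{-1+o(1)}$ | $8+4\alpha$ (Theorems 1, 3) | $2(\sqrt2+\sqrt{1+\alpha})^2$ (Theorems 1, 2) |

*Table 1: Critical values of $\beta^2/(k_1\log n)$. For known size and error $O(1/n)$, the sufficient value in [11] is 32.*

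### 1.1 Related work

Kolar et al. [11] obtained the rate $\beta\asymp\max_l\sqrt{k_l\log(n_l-k_l)}$ for known size. To describe later work, let
$$\beta^*_\delta=\max\Big\{\sqrt{2H_0},\ \max_{l=1,2}\sqrt{2k_l}\Big(\sqrt{\log(n_l/\delta)}+\sqrt{\log(k_l/\delta)}\Big)\Big\}.\tag{5}$$
Butucea, Ingster and Suslina [5] assumed $k_l\to\infty$ and $k_l/n_l\to0$. They proved that $R(\beta,k)\to0$ if $\liminf\beta/\beta_1^*>1$, and that $R(\beta,k)\to1$ if $\limsup\beta/\beta^*_1<1$. Sizes in their regime are eventually regular. Hajek, Wu and Xu [9] gave analogues for a symmetric hidden community. Krishnamurthy [12] showed that the scan is exactly minimax for known size, with risk bounds that leave a constant factor in the signal.

The closest work on unknown size is by Liu and Arias-Castro [13]. For constant signals, their multiscale scan succeeds at a constant multiple of $\beta_1^*$, and they conjectured that it reaches the sharp bound. For the different problem of detecting a bicluster, adaptive sharp boundaries are given in [2], non-asymptotic rates in [10], and risk asymptotics in [8].

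Several of our tools are borrowed. Estimation by pairwise tests is due to Le Cam and Birgé (see [1]). Separating competitors by their overlap with the truth follows [5, 11]. Comparing a bilinear Gaussian field with an additive one is the idea of Chevet [6] and Gordon [7]. The quantities $\pi_1,\pi_2$ are the exact minimax errors of vector problems [3], and the thresholds behind $\rho_1,\rho_2$ are essentially those of [4]. The bound $R\ge\pi_0$ is the hypothesis-testing converse of channel coding [15].

Section 2 gives the lower bounds and Section 3 the adaptive procedure. Section 4 treats scan procedures, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2 Lower bound

A procedure can lose the bicluster altogether, misclassify a row, or misclassify a column. These correspond to the three terms of (2) and (3).

**Theorem 1.** *For all sizes $k$, boxes $\mathcal K$, and $\beta,a>0$:*

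(a) $R(\beta,k)\ge\pi(\beta,k)/3\ge c\min\{1,\rho(\beta,k)\}^5$;

(b) $R^{\rm ad}(a,\mathcal K)\ge c\min\{1,\max_{k\in\mathcal K}\rho(a\sqrt{k_1k_2},k)\}$.

When $k_1$ is known, a row error needs an active and an inactive row to exchange ranks. When $k_1$ is uncertain, even by one, a single atypical row is enough. This is why the two bounds differ.

## 3 Minimax optimal combinatorial procedure

The procedure $\Psi_\delta$ compares every two rectangles with at most $n_1/2$ rows and $n_2/2$ columns, including the empty rectangle. It returns the one that wins all its comparisons, or $\emptyset$ if there is none. Write $\mathcal S(U)$ for the sum of $\mathbf A$ over a set $U$ of cells.

**Calibration.** Let $\gamma=1/64$. Fix universal constants in this order: $\eta$ small, $\Gamma$ large, and $c_0$ small. Put $\epsilon=c_0\delta$, $L=\log(1/\epsilon)$ and $z=z(\epsilon)$. For a size $k$ and $l=1,2$, let
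$$\bar H_l=\max\{H_l,\Gamma k_l\},\qquad \zeta_l=\max\{\sqrt{k_l}\,z(\epsilon/k_l),\Gamma z\},$$
and let $\bar H_0=\bar H_1+\bar H_2$ and $\zeta_0=z$. The smallest $\beta>0$ satisfying
$$E_l:=\beta^2/2-\bar H_l\ge\beta\zeta_l,\qquad l=0,1,2,\tag{6}$$
is $\beta_k=\max_l\{\zeta_l+(\zeta_l^2+2\bar H_l)^{1/2}\}$. The procedure assigns the value $\beta=\beta_k$ to size $k$. Set
$$a_k=\frac{\beta}{\sqrt{k_1k_2}},\qquad y_l=\frac{E_l}{\beta\sqrt{k_l}},\qquad\bar\rho_l=k_l\bar\Phi(y_l)\le\epsilon.$$

Let $K$ and $M$ have sizes $k$ and $m$, and share $i$ rows and $j$ columns. Put
$$r=k_1-i,\quad s=k_2-j,\quad p=r/k_1,\quad q=s/k_2,\quad \bar p=1-p,\quad\bar q=1-q,\quad w=1-\bar p\bar q.$$
Define $r',s',p',q'$ in the same way from $M$, and let $\tilde r=r+r'$ and $\tilde s=s+s'$. Let
$$f_1=\binom{m_1}{i}\binom{n_1-m_1}{r}\Big/\binom{n_1}{k_1},$$
and define $f_2$ likewise for columns. These hypergeometric probabilities are symmetric in $K$ and $M$. Unlabelled quantities refer to $K$, and $0\log 0=0$. A pair is decided by the first rule below that applies.

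**Rule 1.** Two nonempty rectangles are *near* if $p,q,p',q'<\eta$. Put $t_l=z(\epsilon/n_l)$, $\Omega_k(r,s)=r\log(r/\bar\rho_1)+s\log(s/\bar\rho_2)$, and
$$\tau_{K,M}=(r-r')\sqrt{k_2}\,t_1+(s-s')\sqrt{k_1}\,t_2+\mathbb 1\{\tilde r\tilde s>0\}\Big(\frac{\gamma\,\Omega_k(r,s)}{a_k}-5a_k\tilde r\tilde s\Big).$$
In a near pair, $K$ wins if and only if $\mathcal S(K)-\mathcal S(M)>(\tau_{K,M}-\tau_{M,K})/2$.

**Rule 2.** For $K\neq\emptyset$, put $h=H_0+\log(f_1f_2)+3\log(k_1k_2)$, $g_1=i\log(e/\bar p)$, $g_2=j\log(e/\bar q)$, and
$$\nu_0=z-3/z+2\sqrt{\bar p\bar q(g_1+g_2+L)},\qquad \nu_1=4\sqrt{k_1+L}+4\sqrt{\bar pq(k_1+k_2+L)}.$$
Let $\nu_2$ be $\nu_1$ with rows and columns exchanged. The ordered pair $(K,M)$ is *admissible* if
$$w\beta^2/2-h\ge\beta\min(\nu_0,\nu_1,\nu_2).\tag{7}$$
If a pair has an admissible order, fix one such order $(K,M)$. Then $K$ wins if and only if $a_k\mathcal S(K\setminus M)>w\beta^2/2+h$. The pair $(K,\emptyset)$ is always admissible (Lemma 6).

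**Rule 3.** Otherwise the winner has the larger value of $\mathcal S(K)-T_k\sqrt{k_1k_2}$, where $T_k=\beta_k/2+(\bar H_0+3\log(k_1k_2))/\beta_k$.

**Theorem 2.** *Let $\delta\in(0,1)$. The procedure $\Psi_\delta$ errs with probability at most $\delta$ when $\boldsymbol\mu=\mathbf 0$, and on every class $\Theta(\beta,k)$ satisfying at least one of the following:*

(i) *$k$ is regular and $\rho(\beta,k)\le\delta/C_0$;*

(ii) *$k_l\le n_l/C_0$ for $l=1,2$, and $\rho(\beta,k)\le(\delta/C_0)^{C_0}$;*

(iii) *$\beta\ge\beta^*_\delta+C_0\sqrt{k_1+k_2+\log(1/\delta)}$.*

Part (i) and Theorem 1(b) give the first half of (4).

Part (ii) also covers bounded sizes. Suppose that $R(\beta,k)\to0$, however slowly, along a sequence with $k_l\le n_l/C_0$. Then $\rho\to0$ by Theorem 1(a), so for every fixed $\delta$ the error of $\Psi_\delta$ is eventually at most $\delta$.

Part (iii) covers all sizes. Let $n_1,n_2\to\infty$ and $\delta=1/\log\min(n_1,n_2)$. The right side of (iii) is then $(1+o(1))\beta_1^*$, uniformly in $k$. Thus the sharp threshold of [5] is attained without knowing $k$ or $\beta$, and with unequal entries in the bicluster.

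## 4 Scan procedures

### 4.1 Known size and the cost of adaptation

The scan of [11] maximizes $\mathcal S$ over rectangles of the true size.

**Theorem 3.** *If $k$ is regular, the scan errs on $\Theta(\beta,k)$ with probability at most $C\pi(\beta,k)$.*

With Theorem 1(a), this completes (4). To compare the two risks, take the setting of Table 1 with $\alpha\in(0,1)$ and $\beta^2=\kappa k_1\log n$, where $\kappa\ge8$. Then $\pi_0,\rho_0\le e^{-ck_1}$ for large $n$. Put $b=\beta/\sqrt{k_1}$. A union bound gives $\pi_1\le nk_1\bar\Phi(b/\sqrt2)$, and requiring both maxima in (3) to exceed $b/2$ gives a matching exponent. Hence
$$\pi=n^{1+\alpha-\kappa/4+o(1)},\qquad\rho=n^{\alpha-(\kappa-2+2\alpha)^2/(8\kappa)+o(1)}.$$
Setting each exponent to $-1$ gives the second row of the table. At error $1/n$, unknown size needs strictly more signal.

### 4.2 The multiscale scan

The estimator of [13] maximizes $\mathcal S(K)/\sqrt{k_1k_2}-\sqrt{2H_0+2\log(n_1n_2)}$ over rectangles of all sizes.

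**Proposition 4.** *In the setting of Table 1, let $\alpha\in(1/9,1)$. Let the signal be constant with $\beta^2=\kappa k_1\log n$, where $\kappa$ lies in the nonempty range*
$$\sqrt2+\sqrt{2\alpha}<\sqrt\kappa<2\sqrt{2\alpha}+\sqrt{1-\alpha}.$$
*Then $\liminf\beta/\beta_1^*>1$, but the multiscale scan errs with probability tending to one.*

## 5 Discussion

We have determined the minimax probability of error, for known and unknown size, up to universal factors. These factors and $C_0$ are large, and we have not optimized them. Our proof of (4) covers regular sizes only. For a bounded or dense side, we have the weaker guarantees (ii) and (iii).

Like the scan, $\Psi_\delta$ takes exponential time. Hardness results for the related detection problem [14] suggest that this is unavoidable for small biclusters. The best error probability attainable in polynomial time remains open.

## References

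[1] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42:273–325, 2006.

[2] C. Butucea and Yu. I. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli*, 19:2652–2688, 2013.

[3] C. Butucea, E. Mammen, M. Ndaoud, and A. B. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. arXiv:2112.15042.

[4] C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov. Variable selection with Hamming loss. arXiv:1512.01832.

[5] C. Butucea, Yu. I. Ingster, and I. A. Suslina. Sharp variable selection of a sparse submatrix in a high-dimensional noisy matrix. *ESAIM Probab. Stat.*, 19:115–134, 2015.

[6] S. Chevet. Séries de variables aléatoires gaussiennes à valeurs dans $E\hat\otimes_\varepsilon F$. *Séminaire sur la Géométrie des Espaces de Banach*, 1977–78.

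[7] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50:265–289, 1985.

[8] S. Goswami and R. Mukherjee. Sharp minimax risks and phase transitions in sparse submatrix detection. arXiv:2605.31583.

[9] B. Hajek, Y. Wu, and J. Xu. Information limits for recovering a hidden community. *IEEE Trans. Inform. Theory*, 63:4729–4745, 2017.

[10] P. Knight and J. Chhor. Minimax optimal submatrix detection: sharp non-asymptotic rates. arXiv:2605.09569.

[11] M. Kolar, S. Balakrishnan, A. Rinaldo, and A. Singh. Minimax localization of structural information in large noisy matrices. *NIPS*, 2011.

[12] A. Krishnamurthy. Minimax structured normal means inference. arXiv:1506.07902.

[13] Y. Liu and E. Arias-Castro. A multiscale scan statistic for adaptive submatrix localization. arXiv:1906.08884.

[14] Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 43:1089–1116, 2015.

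[15] Y. Polyanskiy, H. V. Poor, and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory*, 56:2307–2359, 2010.

[16] R. A. Vitale. Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.*, 128:3043–3046, 2000.

## 6 Appendix: Proofs of the main results

The standard facts (G1)–(G5) are listed in Section 8. We write $b_l=\beta/\sqrt{k_l}$.

### 6.1 Proof of Theorem 1

We first show that, for every real $t$,
$$\omega:=\max\{k_1\bar\Phi(b_1-t),\ n_1\bar\Phi(t)\}\ge c\min(1,\rho_1).\tag{8}$$
We may assume $\omega\le\bar\Phi(1)$. Put $u=z(\omega/k_1)$ and $v=z(\omega/n_1)$, so that $1\le u\le v$ and $b_1\ge u+v$. By (G1), $n_1/k_1\le(2v/u)e^{(v^2-u^2)/2}$. Hence $H_1/k_1\le(v^2-u^2)/2+2v/u$, and
$$b_1/2-H_1/(k_1b_1)\ge u-2/u.$$
Now (G1) gives $\rho_1\le e^4\omega$, which proves (8).

Below we also use that a union of independent events has probability at least $\frac12\min(1,x)$, where $x$ is the sum of their probabilities. Columns are treated like rows.

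**(a)** Reveal $K_2$ and draw $K_1$ uniformly. The normalized row sums over $K_2$ are sufficient, independent, and distributed as $\mathcal N(b_1\mathbb 1\{i\in K_1\},1)$. The Bayes rule takes the largest $k_1$ of them, so $R\ge\pi_1$. Choose $t$ to equalize the two terms of (8). This rule errs if an active row is below $t$ and an inactive row is above $t$. Thus $\pi_1\ge c\min(1,\rho_1)^2$.

Under $\boldsymbol\mu=\mathbf 0$, any estimator returns some particular $K$ of size $k$ with probability at most $e^{-H_0}$. By the Neyman–Pearson lemma, its error under that $K$ is at least $\pi_0$.

Let $y=\beta/2-H_0/\beta$. Then $\beta=y+\sqrt{y^2+2H_0}\le2y_++\sqrt{2H_0}$. By (G3),
$$\pi_0\ge\bar\Phi(2y_++C)\ge ce^{-5y_+^2/2}\ge c\rho_0^5.$$

**(b)** Fix $k\in\mathcal K$. For each $K$ of size $k$, the quantity $\mathbb P_K[\Psi\ne K]+e^{H_0}\mathbb P_{\mathbf 0}[\Psi=K]$ is minimized by the likelihood ratio test with threshold $e^{H_0}$. It is therefore at least $\rho_0$. Averaging over $K$ gives $2R^{\rm ad}\ge\rho_0$.

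The box contains sizes $(d,k_2)$ and $(d+1,k_2)$ with $k_1\in\{d,d+1\}$. Both have $b_1=a\sqrt{k_2}$. Reveal $K_2$, choose one of these sizes by a fair coin, and draw $K_1$ uniformly. For some constant $t$, the Bayes rule takes the top $d+1$ rows if they all exceed $t$, and the top $d$ rows otherwise.

With $d$ active rows, this rule errs whenever an inactive row exceeds $t$. With $d+1$ active rows, it errs whenever an active row is below $t$. By (8), its risk is at least $c\min(1,\rho_1)$. ∎

### 6.2 Proof of Theorem 2

We use four lemmas, proved in Section 7. In the first three, $\epsilon$ is below a universal constant chosen after $\eta$ and $\Gamma$, and each size carries a value of $\beta$ satisfying (6). In particular $z\ge\Gamma$, and
$$\beta\ge2z\sqrt{k_l},\qquad\beta\ge2\Gamma z,\qquad L\le z^2,\qquad\log(k_1k_2)\le\beta/z.\tag{9}$$
Call $(K,M)$ *strongly admissible* if (7) holds with $\min(\nu_1,\nu_2)$ in place of the minimum over three terms. Call side $l$ *dominant* for $k$ if
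$$k_l^5\le\epsilon n_l\qquad\text{and}\qquad\beta^2\le5k_l\log n_l.$$

**Lemma 5.** *Let $K\ne M$ be nonempty.*

(a) *If $p\bar q+\bar pq\ge\eta$ and $m_1+m_2\le2(k_1+k_2)$, then $(K,M)$ is strongly admissible.*

(b) *If $\bar p\bar q\le1/100$ and $(K,M)$ is not strongly admissible, then $\bar H_0>9\beta^2/20$ and $k$ has a dominant side.*

(c) *Suppose $m_1+m_2\le k_1+k_2$, the pair is not near, and neither order is strongly admissible. Then $\bar p,\bar q<\eta$, so (b) applies. If side 1 is dominant, then $f_1\le n_1^{-i/2}$.*

**Lemma 6.** *If $K\neq\emptyset$ and $K\cap M=\emptyset$, then $(K,M)$ is admissible. Every pair decided by Rule 3 satisfies $f_1f_2\,e^{2a_ka_mij}\le1$.*

**Lemma 7.** *Let $K,M$ be near with $\tilde r\tilde s>0$. Suppose their sizes carry $\beta_k$ and $\beta_m$, or that $k=m$ with a common $\beta$. Then $a_m\le2a_k$ and*
$$\gamma\big[\Omega_k(r,s)+\Omega_m(r',s')\big]\ge34\,a_k^2\,\tilde r\tilde s.$$

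**Lemma 8.** *Let $(U_{g,d})_{d\ge1}$, $g\in\mathcal G$, be independent finite random sequences, with $2\le|\mathcal G|\le4$. Suppose $\theta_g\in(0,2]$, $\varrho_g\in(0,1)$ and $\omega_g\le\min(\omega,2\varrho_g)$ satisfy, for all $d$ and all $x,v\ge0$,*
$$\mathbb P[U_{g,d}>x-v]\le\big(C\omega_ge^{\theta_g(2v-x)}\big)^d,\qquad\mathbb P[U_{g,d}>-v]\le\big(C\varrho_ge^{2v}/d\big)^d.\tag{10}$$
*Put*
$$G_g=\max_{d\ge1}\{U_{g,1}+\dots+U_{g,d}+\gamma d\log(d/\varrho_g)\},\qquad u=\sum_g\theta_g^{-1}.$$
*If $\omega$ is small enough, then $\mathbb E(\sum_gG_g+u)_+\le C\omega u$.*

We show that the error is at most $C\epsilon$ when $\boldsymbol\mu=\mathbf 0$ and when $\beta\ge\beta_k$. Let $K$ be the true rectangle. Under each rule, raising entries in $K$ cannot turn a win for $K$ into a loss. We may therefore take $\beta=\beta_k$ and constant entries $a=a_k$. Write $\Delta(U)$ for the sum of the noise over $U$.

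**Rule 2, in the order $(M,K)$.** In this paragraph, $\beta,w,h$ and $\nu=\min_l\nu_l$ refer to $(M,K)$. The set $M\setminus K$ contains only noise. With $x=\beta\sqrt w$, (G2) and (7) give
$$\mathbb P[M\text{ wins}]=\bar\Phi(x/2+h/x)\le e^{-h}\bar\Phi(\nu).$$
The number of $M$ with a given size $m$ and given overlaps is $e^h(m_1m_2)^{-3}$. Hence
$$\sum_Me^{-h}\le\sum_m(m_1+1)(m_2+1)(m_1m_2)^{-3}\le C.$$
Since $\nu\ge z-3/z$, these comparisons contribute at most $C\epsilon$. This includes the case $K=\emptyset$, and so settles $\boldsymbol\mu=\mathbf 0$. For strongly admissible pairs we may replace $\nu$ by $4\sqrt L$, so those contribute at most $C\epsilon^8$.

**Rule 2, in the order $(K,M)$.** Put $Z(U)=\Delta(U)/\sqrt{k_1k_2}$. Since $a\mathcal S(K\setminus M)=w\beta^2+\beta Z(K\setminus M)$, it suffices that $Z(K\setminus M)>-\min_l\nu_l$.

Split $K\setminus M$ into $(K_1\setminus M_1)\times K_2$ and $(K_1\cap M_1)\times(K_2\setminus M_2)$. There are at most $2^{k_1}$ and $2^{k_1+k_2}$ such sets, and $Z$ has variance at most $1$ and $\bar pq$ on them, respectively. By a union bound, $Z(K\setminus M)>-\nu_1$ for all $M$, except with probability $2\epsilon^8$. The same holds for $\nu_2$.

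For $\nu_0$, write $Z(K\setminus M)=Z(K)-Z(K\cap M)$. There are at most $e^{g_1+g_2}$ intersections of size $(i,j)$, and $g_1+g_2\ge i+j$. The failure probability is at most
$$\bar\Phi(z-3/z)+\sum_{i,j\ge1}e^{-g_1-g_2-2L}\le C\epsilon.$$

**Rule 3.** By (6) and (9), $\beta_k-T_k\ge z-3/z$ for every size. So $K$ has a positive score except with probability $C\epsilon$. By (G1), (G2) and $T_m\le\beta_m$, a competitor $M$ has a nonnegative score with probability
$$\bar\Phi\Big(T_m-\frac{a_kij}{\sqrt{m_1m_2}}\Big)\le C\epsilon\,e^{-H_0(m)}(m_1m_2)^{-3}e^{2a_ka_mij}.$$
There are $e^{H_0(m)}f_1f_2$ competitors with given $(m,i,j)$. By Lemma 6, the total is at most $C\epsilon$.

**Rule 1.** By (G2) and $\bar H_l\ge k_l\log(n_l/k_l)$,
$$n_l\bar\Phi(b_l-y_l)\le\bar\rho_l\le\epsilon,\qquad\text{and hence}\qquad t_l+y_l\le b_l.\tag{11}$$
In particular $t_1|\sqrt{k_2}-\sqrt{m_2}|\le a\tilde s$, and similarly for columns. If $\tilde r\tilde s>0$, Lemma 7 gives
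$$\tau_{K,M}+\tau_{M,K}\ge\frac{\gamma}{2a}\big[\Omega_k(r,s)+\Omega_m(r',s')\big]-17a\tilde r\tilde s\ge0.$$
If $\tilde r\tilde s=0$, this sum is zero. So it suffices to show that $\mathcal S(K)-\mathcal S(M)>\tau_{K,M}$ for all near $M$.

When $\tilde s=0$, this holds if the normalized row sums over $K_2$ are above $t_1$ on $K_1$ and below $t_1$ elsewhere. By (11), that event fails with probability at most $2\epsilon$. The case $\tilde r=0$ is symmetric.

Now let $\tilde r\tilde s>0$, and put $X_M=\Delta(M)-\Delta(K)$. Using $|K\setminus M|=rk_2+sk_1-rs$ and (11),
$$a\big(\tau_{K,M}-\mathcal S(K)+\mathcal S(M)\big)\le aX_M+e_M,$$
where
$$e_M=-b_1(ry_1+r't_1)-b_2(sy_2+s't_2)+\gamma\Omega_k(r,s)-4a^2\tilde r\tilde s.$$
We compare $X$ with an additive field. Attach independent standard Brownian motions $W_x$ to the rows and $W'_y$ to the columns, and set
$$Y_M=\sum_{x\in M_1\triangle K_1}W_x(|M_2\cup K_2|)+\sum_{y\in M_2\triangle K_2}W'_y(|M_1\cup K_1|).$$

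We claim that $\mathbb E(Y_M-Y_N)^2\ge|M\triangle N|=\mathbb E(X_M-X_N)^2$ for all rectangles $M,N$. A row $x\in M_1\triangle N_1$ appears in exactly one of $Y_M$ and $Y_N$, say in $Y_O$. It contributes to the variance the cardinality of $\{x\}\times(O_2\cup K_2)$. Columns contribute in the same way, so it is enough that these sets cover $M\triangle N$.

By symmetry, consider $(x,y)\in M$ with $x\notin N_1$.

- If $x\notin K_1$, then $O=M$ and row $x$ covers the cell.
- If $x\in K_1$ and $y\in N_2\cup K_2$, then $O=N$ and row $x$ again covers it.
- Otherwise $y\in M_2\setminus(N_2\cup K_2)$. Then column $y$ appears only in $Y_M$, and it covers the cell.

This proves the claim.

Form four groups: active rows, inactive rows, active columns and inactive columns. Give them the following parameters $(b,\chi,\varrho)$, in that order:
$$(b_1,y_1,\bar\rho_1),\quad(b_1,t_1,\epsilon),\quad(b_2,y_2,\bar\rho_2),\quad(b_2,t_2,\epsilon).$$
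For a row $x$, put $U_x=\sup_{t\ge0}\{aW_x(k_2+t)-2a^2t\}-b\chi$, and define the column variables likewise. Since $2a^2(\tilde rs'+\tilde sr')\le4a^2\tilde r\tilde s$,
$$aY_M+e_M\le\sum_{x\in M_1\triangle K_1}U_x+\sum_{y\in M_2\triangle K_2}U'_y+\gamma\Omega_k(r,s).\tag{12}$$

Each variable $U$ has the law of $b(\xi-\chi)+\mathcal E$, where $\xi$ is standard normal and $\mathcal E$ is an independent exponential variable of rate 4. With $\theta=\chi/b\le1$, (G1) gives
$$\mathbb P[U>x-v]\le2\bar\Phi(\chi)e^{\theta(2v-x)}\qquad(x,v\ge0).$$
Thus the $d$th largest variable of a group exceeds $x-v$ with probability at most $(2\varrho e^{\theta(2v-x)})^d/d!$. This verifies (10) for the order statistics, with $\omega_g=\varrho_g$ and $\omega=\epsilon$.

Divide the competitors into nine families according to which of $r,r',s,s'$ are positive. For one family, let $\mathcal G$ be the corresponding set of groups. The right side of (12) is at most $\sum_{g\in\mathcal G}G_g$. By (G5) and Lemma 8, the family contributes at most $C\epsilon$.

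**Conclusion.** The total error is at most $C\epsilon$, which is at most $\delta$ for small $c_0$. It remains to check (6) under each hypothesis, with $C_0$ large.

Under (i), $\bar H_l=H_l$ and $\zeta_l=\sqrt{k_l}\,z(\epsilon/k_l)$, so (6) says exactly that $\rho_l\le\epsilon$ for each $l$.

Under (ii), $\bar H_l=H_l$ and $\rho\le\epsilon^{2\Gamma^2}$. By (G3), this also gives $E_l/\beta\ge z(\epsilon^{2\Gamma^2})\ge\Gamma z$.

For (iii), note that $z^2\le C+2\log(1/\delta)$ and $\bar H_0\le H_0+\Gamma(k_1+k_2)$. For $l=1,2$,
$$\zeta_l^2\le2k_l\log(k_l/\delta)+C(k_l+\log(1/\delta)),\qquad\bar H_l\le k_l\log(n_l/k_l)+\Gamma k_l.$$
Substituting into the formula for $\beta_k$ gives $\beta_k\le\beta^*_\delta+C\sqrt{k_1+k_2+\log(1/\delta)}$. ∎

### 6.3 Proof of Theorem 3

We may assume that $\pi$ is small and that the entries on $K$ all equal $a$. Set $\epsilon=\pi^{1/6}$. Theorem 1(a) gives $\rho\le\epsilon$, so (6) holds at the actual $\beta$, with $\bar H_l=H_l$ and $\bar\rho_l=\rho_l$. All competitors have size $k$. Lemma 5(c) divides them into three kinds.

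**Strongly admissible competitors.** Both orders are strongly admissible, with the same threshold. The analysis of Rule 2 shows that, except with probability $C\epsilon^8\le C\pi$, all these competitors satisfy
$$a\mathcal S(K\setminus M)>w\beta^2/2+h\ge a\mathcal S(M\setminus K).$$

**Competitors covered by Lemma 5(c).** Say that side 1 is dominant, and put $\lambda=z(e^{-H_0})$. Since $H_0>9\beta^2/20$, (G3) gives $\lambda\ge0.9\beta$. Since $\pi_0$ is small, $d:=\beta-\lambda$ lies in $[1,\lambda/2]$.

Condition on $\mathcal S(K)/\sqrt{k_1k_2}=x\in[\lambda,2\beta]$. Then $\mathcal S(M)/\sqrt{k_1k_2}$ is normal with mean $\bar p\bar qx$ and variance at most one. It exceeds $x$ with probability at most
$$\bar\Phi(x)e^{2\bar p\bar qx^2}\le\bar\Phi(x)\,n_1^{40\eta i}.$$
Using $f_1\le n_1^{-i/2}$, the sum over these competitors is at most $2e^{H_0}\bar\Phi(x)\le2e^{-\lambda(x-\lambda)}$. With $\phi$ the normal density, their contribution is at most
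$$\pi_0+\bar\Phi(\beta)+2\int_0^\infty e^{-\lambda v}\phi(d-v)\,dv\le2\pi_0+\frac{2\phi(d)}{\lambda-d}\le6\pi_0.$$

**Near competitors.** Those with $rs=0$ contribute at most $\pi_1+\pi_2$. For the others, Lemma 7 gives $a^2rs\le\gamma\Omega_k(r,s)$. Therefore
$$a(\mathcal S(M)-\mathcal S(K))\le aX_M+e_M,\qquad e_M=-rb_1^2-sb_2^2+\gamma\Omega_k(r,s).$$
Take independent standard normal variables, one for each row and column. Let $Y_M$ be $\sqrt{k_2}$ times their sum over $M_1\triangle K_1$, plus $\sqrt{k_1}$ times their sum over $M_2\triangle K_2$. Its increments dominate those of $X$, because $|M\triangle N|\le k_2|M_1\triangle N_1|+k_1|M_2\triangle N_2|$.

On side $l$, let $\xi_{(d)}$ and $\xi'_{(d)}$ be the $d$th largest active and inactive variables. Put
$$U_{l,d}=b_l(\xi_{(d)}+\xi'_{(d)}-b_l).$$
With $\varrho_l=\rho_l$ in Lemma 8, we have $aY_M+e_M\le G_1+G_2$. It remains to verify (10) with $\omega_l=\pi_l$ and $\omega=\pi$.

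If $U_{l,d}>-v$, then $\xi_{(d)}>y_l-v/b_l$ or $\xi'_{(d)}>b_l-y_l-v/b_l$. By (11) and (G1), this has probability at most $2(\rho_le^{2v})^d/d!$. That is the second condition in (10), and it also gives $\pi_l\le2\rho_l$.

Let $F(x)=\mathbb P[\xi_{(1)}+\xi'_{(1)}>x]$. Each maximum has a log-concave density, so $F$ is log-concave. Hence, for some $\theta_l>0$,
$$F(b_l+x/b_l)\le\pi_le^{-\theta_lx}\qquad\text{for all real }x.$$
Since $F(2b_l)\ge\bar\Phi(\sqrt2b_l)\ge e^{-2b_l^2}$, we have $\theta_l\le2$.

Assign the $n_l$ variables independently and uniformly to $d$ classes. With probability $(d!/d^d)^2\ge e^{-2d}$, each class receives one of the top $d$ active variables and one of the top $d$ inactive variables. Given the assignment, the classes are independent, and each contains an active–inactive pair with sum above $x$ with probability at most $F(x)$. Thus
$$\mathbb P[\xi_{(d)}+\xi'_{(d)}>x]\le(e^2F(x))^d,$$
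which gives the first condition in (10). By (G5) and Lemma 8, these competitors contribute at most $C\pi$. ∎

### 6.4 Proof of Proposition 4

The function $\sqrt{2\alpha}+\sqrt{1-\alpha}-\sqrt2$ is strictly concave and vanishes at $1/9$ and $1$, so the range is nonempty. For $\alpha>1/9$, its left endpoint is $\sqrt{\kappa_0}$, which gives $\liminf\beta/\beta_1^*>1$.

The normalized active row sums have average $(\sqrt\kappa+o_P(1))\sqrt{\log n}$ and minimum $(\sqrt\kappa-\sqrt{2\alpha}+o_P(1))\sqrt{\log n}$. Deleting the smallest row from $K$ therefore changes the normalized sum by
$$\big(\sqrt{2\alpha}-\sqrt\kappa/2+o_P(1)\big)\sqrt{(\log n)/k_1}.$$
The penalty is asymptotic to $2\sqrt{(1-\alpha)k_1\log n}$, and its square falls by $2\log((n-k_1+1)/k_1)$. So the penalty falls by $(\frac12\sqrt{1-\alpha}+o(1))\sqrt{(\log n)/k_1}$. In the stated range, the deletion increases the criterion with probability tending to one. ∎

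## 7 Appendix: Technical proofs

### 7.1 Proof of Lemma 5

**(a)** By symmetry, assume $\bar H_2\le\bar H_1$. Then $E_2\ge E_1$ and $E_2\ge\beta^2/4$. By (G4),
$$\log\binom{n_1-m_1}{r}\le pH_1+k_1,\qquad\log\binom{m_1}{i}\le m_1,$$
and likewise for columns. Hence $h\le p\bar H_1+q\bar H_2+6(k_1+k_2)$. We also have
$$w\beta^2/2-p\bar H_1-q\bar H_2=pqE_0+p\bar qE_1+\bar pqE_2,$$
$$\beta\nu_1\le4\beta\sqrt{k_1+L}+\bar pq\beta^2/8+32(k_1+k_2+L).$$
By (6), (9) and $E_1=E_0+\bar H_2$, each of $\beta\sqrt{k_1}$, $\beta\sqrt L$, $k_1$, $k_2$ and $L$ is at most $E_1/\Gamma$. Therefore
$$w\beta^2/2-h-\beta\nu_1\ge(\eta/2-122/\Gamma)E_1\ge0.$$

**(b)** By (9), $\beta\nu_1\le8\beta^2/\Gamma$ and $w\beta^2/2-h\ge E_0-\beta^2/200-\beta^2/\Gamma$. Failure of strong admissibility thus forces $E_0<\beta^2/20$, that is, $\bar H_0>9\beta^2/20$.

Some side $l$ then has $\bar H_l>9\beta^2/40$. Since $\Gamma k_l\le\beta^2/(4\Gamma)$, it has $\bar H_l=H_l$. So $\beta^2<\frac{40}9k_l\log(en_l/k_l)$. By (G3) and (6),
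$$\tfrac32\log(k_l/\epsilon)\le z(\epsilon/k_l)^2\le\big(\tfrac{11}{40}\big)^2\beta^2/k_l\le0.34\log(en_l/k_l).$$
Hence $(k_l/\epsilon)^4\le en_l/k_l$, and so $k_l^5\le\epsilon n_l$. As $n_l\ge1/\epsilon$ is large, $\beta^2\le5k_l\log n_l$ also follows.

**(c)** By (a), $p\bar q+\bar pq<\eta$. This quantity is at least each of $\min(p,\bar p)$, $\min(q,\bar q)$ and $|p-q|$. So either $p,q<\eta$ or $\bar p,\bar q<\eta$.

In the first case,
$$m_1+m_2\ge i+j\ge(k_1+k_2)/2\ge(m_1+m_2)/2.$$
Then (a) gives the same alternative for $(M,K)$, and the display excludes $1-p',1-q'<\eta$. The pair would be near, which is a contradiction. So $\bar p,\bar q<\eta$.

If side 1 is dominant, then $m_1\le k_1+k_2\le\beta^2\le5k_1\log n_1$. By (G4), $f_1\le(5en_1^{-3/5}\log n_1)^i\le n_1^{-i/2}$. ∎

### 7.2 Proof of Lemma 6

Put $D_l=\bar H_l-H_l-\log f_l\ge0$. By (6) and (9),
$$w\beta^2/2-h\ge\beta(z-3/z)+D_1+D_2-\bar p\bar q\beta^2/2.$$
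So if $(K,M)$ is not admissible, then
$$D_1+D_2<\bar p\bar q\beta^2/2+2\beta\sqrt{\bar p\bar q(g_1+g_2+L)}.\tag{13}$$
This is impossible when $ij=0$, which proves the first assertion.

Now let Rule 3 apply, so $i,j\ge1$. The claim is symmetric in the two rectangles and in the two sides. By Lemma 5(c), we may assume that $\bar p,\bar q<\eta$, that side 1 is dominant for $k$, and that $f_1\le e^{-i\Lambda/2}$, where $\Lambda=\log n_1$.

Then $\bar p\beta^2\le5i\Lambda$ and $g_1+L\le2i\Lambda$. Using $2\sqrt{xy}\le x/10+10y$, the right side of (13) is at most
$$\tfrac52\eta i\Lambda+\tfrac1{10}i\Lambda+50\bar q(g_2+2i\Lambda)\le\tfrac14i\Lambda+j\sqrt{\bar q}$$
for small $\eta$. Since $D_1\ge i\Lambda/2$, we get $D_2+i\Lambda/4<j\sqrt{\bar q}$. In particular, $D_2<j$ and $k_2<j^3$.

From $D_2<j\le k_2$ we obtain $H_2>(\Gamma-1)k_2$ and $f_2>e^{-j}$. By (G4), these give
$$k_2/n_2<e^{2-\Gamma},\qquad jn_2<e^2k_2m_2.$$
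Consequently $j/m_2<e^{4-\Gamma}\le1/100$, and $n_2<e^2j^2m_2\le e^2m_2^3$.

By Lemma 5(b) applied to $(M,K)$, the size $m$ has a dominant side. The last inequality rules out side 2. Thus $\beta_m^2\le5m_1\Lambda$, and
$$2a_ka_mij\le\frac{10\,i\Lambda\,j}{\sqrt{k_2m_2}}\le10\sqrt\eta\,i\Lambda\le i\Lambda/2\le-\log f_1.\qquad∎$$

### 7.3 Proof of Lemma 7

For near rectangles, $k_l/m_l$ lies between $1-\eta$ and $(1-\eta)^{-1}$. The same is true of the ratio of the two values of $\bar H_l$, because $\log\binom nk$ is concave and increasing on $0\le k\le n/2$ and vanishes at zero. By (G3), the two values of $\zeta_l$ differ by a factor at most $\sqrt{4/3}/(1-\eta)$. So each of $k_l,\bar H_l,\beta,b_l,a_k$ changes by a factor at most 2 between the sizes.

By symmetry, assume $\bar H_2\le\bar H_1$ for size $k$. Both sizes then satisfy $\bar H_2\le\frac45\bar H_0\le\frac25\beta^2$, so $y_2\ge b_2/10$. Both also satisfy $E_1\ge k_2$, so $y_1\ge b_1/b_2^2$. From now on let $b_1,b_2,\beta$ refer to $k$. For both sizes,
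$$y_2\ge b_2/20,\qquad y_1\ge b_1/(8b_2^2).$$

Put $r_*=\max(r,r')$, $s_*=\max(s,s')$, $p_*=r_*/k_1\le2\eta$ and $q_*=s_*/k_2$. Let $\Omega=\Omega_k(r,s)+\Omega_m(r',s')$. As $\bar\rho_l\le\min(\epsilon,\frac12k_le^{-y_l^2/2})$ for each size,
$$\Omega\ge r_*\max\Big\{L,\ \frac{b_1^2}{128b_2^4}-\log\frac1{p_*}\Big\}+s_*\max\Big\{L,\ \frac{b_2^2}{800}-\log\frac1{q_*}\Big\}.$$
Since $a_k^2\tilde r\tilde s\le4\beta^2p_*q_*$, it suffices to prove $\Omega\ge10^4\beta^2p_*q_*$. There are three cases.

1. If $q_*\ge e^{-b_2^2/1600}$, then $\Omega\ge q_*\beta^2/1600$. This suffices because $\eta$ is small.
2. If $p_*b_2^2\le1$ or $q_*b_1^2\le1$, then $\beta^2p_*q_*=s_*p_*b_2^2=r_*q_*b_1^2\le r_*+s_*\le\Omega/L$. This suffices because $L$ is large.
3. Otherwise $b_1^2>1/q_*>e^{b_2^2/1600}$. As $b_2\ge2z$ is large, $\log(1/p_*)<2\log b_2\le b_1^2/(256b_2^4)$. Hence $\Omega\ge p_*\beta^2/(256b_2^4)\ge10^4\beta^2p_*q_*$. ∎

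### 7.4 Proof of Lemma 8

Fix a group and drop its index. Let
$$v_d=\gamma\log(ed/\varrho),\qquad J=\sum_{d\ge2}(U_d+v_d)_+,\qquad Q=U_1+\gamma\log_+(\omega/\varrho)+1/\theta.$$
Since $d\log d-(d-1)\log(d-1)\le\log(ed)$,
$$G+1/\theta\le Q+J+\gamma\log(1/\omega).$$

Take the geometric mean of the two bounds in (10), with weights $3/4$ and $1/4$. For $d\ge2$ and $x\ge0$,
$$\mathbb P[U_d+v_d>x]\le\big(C\omega^{3/4}(\varrho/d)^{1/4}e^{7v_d/2}\big)^de^{-\theta x}\le(C\omega^{3/4})^de^{-\theta x},$$
because $7\gamma/2\le1/4$. Integrating and summing gives $\mathbb EJ\le C\omega^{3/2}/\theta$.

The first bound in (10), together with $\omega_g\le\min(\omega,2\varrho)$, gives
$$\mathbb P[Q>x-v]\le C\omega e^{4v-\theta x}\qquad(x,v\ge0).$$
Hence $\mathbb EQ_+\le C\omega/\theta$. For $v_*=4\gamma\log(1/\omega)$, it also gives $\mathbb P[Q>-v_*]\le C\omega^{3/4}$.

Finally,
$$\Big(\sum_gG_g+u\Big)_+\le\sum_g\big((Q_g)_++J_g\big)+v_*\,\mathbb 1\{Q_g>-v_*\text{ for all }g\}.$$
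There are at least two independent groups, so the last term has expectation at most $Cv_*\omega^{3/2}\le C\omega$. Since $u\ge1$, the lemma follows. ∎

## 8 Appendix: Collection of standard inequalities

**(G1)** For $x\ge1$, $\phi(x)/(2x)\le\bar\Phi(x)\le\phi(x)/x$. By log-concavity of $\bar\Phi$, it follows that for $u,v\ge0$,
$$\bar\Phi(x+u-v)\le\bar\Phi(x)e^{-xu+2xv}.$$
Also, $\bar\Phi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$.

**(G2)** For $x>0$ and $h\ge0$, $\bar\Phi(x/2+h/x)\le e^{-h}\bar\Phi(x/2-h/x)$. This holds because $e^{t^2/2}\bar\Phi(t)$ is decreasing on $\mathbb R$.

**(G3)** For $u\le1/2$, $z(u)\ge\sqrt{2\log(1/u)}-C$. For sufficiently small $u$, $\frac32\log(1/u)\le z(u)^2\le2\log(1/u)$.

**(G4)** We have $(n/k)^k\le\binom nk\le(en/k)^k$, and
$$\binom mi\binom{n-m}{k-i}\Big/\binom nk\le\binom mi\Big(\frac kn\Big)^i\le\Big(\frac{ekm}{in}\Big)^i.$$

**(G5)** (Sudakov–Fernique inequality with drifts [16].) Let $X,Y$ be centered Gaussian vectors with $\mathbb E(X_M-X_N)^2\le\mathbb E(Y_M-Y_N)^2$ for all indices $M,N$. Then, for any constants $e_M$,
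$$\mathbb E\max_M(X_M+e_M)\le\mathbb E\max_M(Y_M+e_M).$$
In particular, suppose the index set is $\mathcal F\cup\{K\}$ and $X_K=Y_K=0$. For $a,u>0$, Markov's inequality then gives
$$\mathbb P\Big[\max_{M\in\mathcal F}(aX_M+e_M)\ge0\Big]\le\frac1u\,\mathbb E\Big(\max_{M\in\mathcal F}(aY_M+e_M)+u\Big)_+.$$
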